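# EXACT ORDER CONDITIONS AND THE BARRIER $s+2$ FOR INTERNAL-STAGE CONTROLS OF RUNGE–KUTTA METHODS WITH POSITIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct Runge–Kutta (RK) discretization, with positive weights and a uniform mesh, of smooth, coercive, unconstrained optimal control problems. We give necessary and sufficient conditions for an internal-stage control, or any fixed linear combination of the internal-stage controls of one step, to approximate a point value of the optimal control with order $n$. The earlier conditions of Xie and Gang turn out to be necessary but not always sufficient. We then prove that no such combination has order above $s+2$ for any $s$-stage method, explicit or implicit. At a mesh point the bound is $s$. For every even $s\ge6$ we construct a method in which the mean of two internal-stage controls has order $s+2$, one more than the $s$-stage Gauss method allows.

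**Key words.** optimal control, symplectic partitioned Runge–Kutta method, internal-stage control, order barrier

## 1. Introduction

An optimal control problem (OCP) can be discretized before or after its optimality conditions are derived. In the first, direct, approach an $s$-stage RK method returns $s$ control values in every step. These internal-stage controls are often less accurate than the method itself. We consider smooth, coercive, unconstrained problems, uniform meshes and methods with positive weights, and we address two tasks.

**Task (1):** Determine from the tableau the order of an internal-stage control or, more generally, of a fixed linear combination of the controls of one step.

**Task (2):** Determine how large this order can be with $s$ stages.

Hager [6] identified the discrete optimality conditions with a partitioned RK scheme for the canonical equations. He proved error estimates at the mesh points and observed that the internal-stage controls may converge more slowly. The scheme is a symplectic partitioned RK (SPRK) method [2, 11], and its order conditions were studied further in [2, 5]. Control estimates for Radau collocation are given in [7], and peer two-step methods have been developed as an alternative to RK methods [10].

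The closest work is that of Xie and Gang [12]. Their Theorem 3.3 expresses the order of the $i$-th internal-stage control through quadrature conditions on the $i$-th rows of the two tableaux. They deduce order reduction for explicit methods with three or four stages and the same order, and leave implicit constructions aside.

Theorem 3.3 below settles Task (1). For a method of order $r$ in OCP, it shows that the conditions of [12] are necessary, and that they are sufficient up to order $\min\{r,\lceil r/2\rceil+1\}$. Beyond that range they can fail, already for $r=4$.

For Task (2), Theorem 4.1 gives the barrier $s+2$. Hence order reduction occurs at *every* stage whenever $r>s+2$, and no interpolation within the step removes it. Stage values for initial value problems obey no such bound: the last stage of the Radau IIA method has order $2s-1$. Gauss methods give control order $s+1$, and Theorem 5.1 attains $s+2$ for every even $s\ge6$.

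Several ingredients are classical. The sum-of-squares argument in Lemma 3.6 is the usual way of deriving simplifying assumptions from positive weights [8, 9]. Counting dimensions of orthogonal subspaces underlies Butcher's barriers [3] and the barriers for weak stage order in [1]. Section 5 uses a Legendre basis as in the $W$-transformation [9].

### 1.1. Overview and notations

Section 2 recalls the discrete optimality system. Section 3 contains the order conditions, Section 4 the barrier, and Section 5 the methods attaining it. Two proofs are given in the appendices.

Throughout, the RK method has a fixed real matrix $A=(a_{ij})$ and weights $b_i>0$ with $\sum_i b_i=1$. We write $\mathbf 1=(1,\dots,1)^T$, $c=A\mathbf 1$, $C=\operatorname{diag}(c)$ and
$$\langle v,w\rangle=\sum_{i=1}^s b_iv_iw_i .$$
Orthogonality in $\mathbb R^s$ refers to this inner product. Polynomials act on vectors componentwise. The abscissae $c_i$ need not be distinct. The space of real polynomials of degree less than $m$ is $\Pi_m$, and $(\mathcal I\varphi)(t)=\int_0^t\varphi$. "Order $n$" means order at least $n$.

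## 2. The direct approach and its SPRK form

We consider the following problem.

**Problem 2.1.** Minimize $\int_0^{t_f}f_0(x,u)\,dt+\Phi(x(t_f))$ subject to $\dot x=f(x,u)$, with $x(0)$ given.

Let $H=f_0+p^Tf$. We call the problem *regular* if:

- its data are smooth, and it has a smooth local minimizer $(x^*,u^*)$ with costate $p^*$;
- along the linearized dynamics, the second variation is bounded below by a positive multiple of the squared $L^2$ norm of the control variation;
- the equation $H_u=0$ defines a smooth function $u=\hat u(z)$ near the trajectory $z^*=(x^*,p^*)$, with $u^*=\hat u(z^*)$.

Then $z^*$ solves the canonical equations
$$\dot z=F(z):=(H_p,-H_x)\big|_{u=\hat u(z)},\qquad p(t_f)=\Phi'(x(t_f)).\tag{2.1}$$
When necessary we use (2.1) to continue $z^*$ and $u^*$ slightly beyond $[0,t_f]$. With $h=t_f/N$ and $t_k=kh$, the direct approach gives the next problem.

**Problem 2.2.** Minimize $h\sum_{k=0}^{N-1}\sum_i b_if_0(x_{ki},u_{ki})+\Phi(x_N)$ subject to $x_0=x(0)$ and
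$$x_{ki}=x_k+h\sum_j a_{ij}f(x_{kj},u_{kj}),\qquad x_{k+1}=x_k+h\sum_i b_if(x_{ki},u_{ki}).$$

Define $\bar A$ by $\bar a_{ij}=b_j-b_ja_{ji}/b_i$. Equivalently,
$$\langle Av,w\rangle+\langle v,\bar Aw\rangle=\langle\mathbf 1,v\rangle\langle\mathbf 1,w\rangle\qquad(v,w\in\mathbb R^s).\tag{2.2}$$

**Proposition 2.1** ([6, 11]). *Near the continuous solution, the stationarity conditions of Problem 2.2 are the partitioned RK discretization of (2.1) with $(A,b)$ for $x$ and $(\bar A,b)$ for $p$, together with $u_{ki}=\hat u(x_{ki},p_{ki})$.*

As in [6, 12], the method has *order $r$ in OCP* if this partitioned method has order $r$ for all smooth partitioned systems.

## 3. Error estimate and order conditions for internal-stage controls

We use the known estimate at the mesh points.

**Theorem 3.1** (Node values; [6], see also [12, Theorem 3.1]). *For a regular problem and a method of order $r$ in OCP, the system of Proposition 2.1 has, for small $h$, a unique solution near $z^*$. It satisfies $\max_k\|z_k-z^*(t_k)\|=O(h^r)$.*

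Hager lists order conditions for $r\le4$. For any $r$ the estimate follows from the standard shooting argument. Coercivity makes the Jacobian of $p(0)\mapsto p(t_f)-\Phi'(x(t_f))$ invertible, and the discrete version of this map is $O(h^r)$-close to it in $C^1$.

**Definition 3.2.** Fix $\theta\in\mathbb R$ and $\omega\in\mathbb R^s$ with $\omega^T\mathbf 1=1$. The *combined control* $u_k^\omega=\sum_i\omega_iu_{ki}$ has *order $n$ at $\theta$* if, for every regular problem,
$$\max_{0\le k<N}\|u_k^\omega-u^*(t_k+\theta h)\|=O(h^n).$$

When $\omega$ is the $i$-th coordinate vector and $\theta=c_i$, this is the order of $u_{ki}$ defined in [12].

A *word* $W$ is a formal product of the letters $A,\bar A,C$, and $|W|\ge0$ is its length. Replace $A$ and $\bar A$ by $\mathcal I$, replace $C$ by multiplication by $t$, and apply the result to the constant $1$. This gives a monomial $\phi_W$ of degree $|W|$. For example, $\phi_{A\bar AC}(t)=t^3/6$.

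**Theorem 3.3** (Exact order conditions). *Let the weights be positive and $n\ge1$. The control $u_k^\omega$ has order $n$ at $\theta$ if and only if, for all words with $|W|\le n-1$,*
$$b^TW\mathbf 1=\int_0^1\phi_W,\tag{3.1a}$$
$$\omega^TW\mathbf 1=\phi_W(\theta).\tag{3.1b}$$
*The conditions (3.1a) alone are equivalent to order $n$ in OCP.*

The proof is given at the end of this section. For comparison, the conditions of [12] for $u_{ki}$ to have order $n\le r$ are
$$(Ac^{l-1})_i=(\bar Ac^{l-1})_i=c_i^l/l,\qquad 1\le l\le n-1.\tag{3.2}$$

**Remark 3.4.** The conditions (3.2) are the cases $W=AC^{l-1}$ and $W=\bar AC^{l-1}$ of (3.1b), so they are necessary. Theorem 3.3 also proves that the control order cannot exceed the order in OCP, as asserted in [12, Remark 3.4].

**Remark 3.5.** Suppose the method has order $r$ in OCP. Lemma 3.6 below gives $W\mathbf 1=\phi_W(c)$ for $|W|\le\lceil r/2\rceil-1$. Hence every $u_{ki}$ has order $\lceil r/2\rceil$. For words with one more letter, (3.1b) reduces to (3.2). Thus (3.2) is sufficient when $n\le\min\{r,\lceil r/2\rceil+1\}$.

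**Example 3.1.** Let
$$A=\frac1{24}\begin{pmatrix}1&1&0&-2\\1&1&-8&6\\2&3&8&-1\\3&-1&20&2\end{pmatrix},\qquad b=\frac1{12}(1,1,8,2)^T.$$
Then $\bar A=A$, $c=(0,0,\frac12,1)^T$ and
$$Ac=\tfrac1{24}(-2,2,3,12)^T,\quad Ac^2=\tfrac1{24}(-2,4,1,7)^T,\quad A^2c=\tfrac1{288}(-12,24,7,38)^T.$$
For $n=4$, (3.1a) consists of the eight classical order conditions, and they hold. The third stage satisfies (3.2) with $n=4$. However, $(A^2c)_3=7/288$, whereas $\phi_{AAC}(1/2)=6/288$. So $u_{k3}$ has order exactly $3$, while [12, Theorem 3.3] predicts $4$. The discrepancy arises because the induction in [12, Lemma 3.8] uses at all stages a hypothesis made only at stage $i$.

We now set up notation for comparing discrete and continuous quantities. It will also be used in Section 4.

Let $R$ be the span of all vectors $W\mathbf 1$. Let $e\in R$ be the vector with $\langle e,v\rangle=\omega^Tv$ for all $v\in R$. Define
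$$\mathcal D=\mathbb R[t]\oplus\chi\,\mathbb R[t]\oplus\mathbb R\delta .$$
The symbols $\chi$ and $\delta$ are formal. For $0<\theta<1$ they represent the indicator of $t>\theta$ and the unit mass at $\theta$. Extend multiplication by $t$ and $\mathcal I$ to $\mathcal D$ by
$$t\delta=\theta\delta,\qquad\mathcal I\delta=\chi,\qquad\mathcal I(\chi\varphi)=\chi\int_\theta^t\varphi.$$
Define a symmetric bilinear form on $\mathcal D$ by
$$[\varphi,\psi]=\int_0^1\varphi\psi,\qquad[\chi\varphi,\psi]=[\chi\varphi,\chi\psi]=\int_\theta^1\varphi\psi,$$
$$[\delta,\varphi]=\varphi(\theta),\qquad[\delta,\chi\varphi]=\tfrac12\varphi(\theta),\qquad[\delta,\delta]=\langle e,e\rangle,$$
for polynomials $\varphi,\psi$. Checking each type of pair gives
$$[tg,g']=[g,tg'],\qquad[\mathcal Ig,g']+[g,\mathcal Ig']=[1,g]\,[1,g']\qquad(g,g'\in\mathcal D).\tag{3.3}$$

Let the letters act on $\mathbb R^s\times\mathcal D$ by
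$$A(v,g)=(Av,\mathcal Ig),\qquad\bar A(v,g)=(\bar Av,\mathcal Ig),\qquad C(v,g)=(Cv,tg).$$
Put $\iota=(\mathbf 1,1)$ and
$$\Omega\big((v,g),(v',g')\big)=\langle v,v'\rangle-[g,g'].$$
If $\Omega(\xi,\iota)=\Omega(\eta,\iota)=0$, then (2.2) and (3.3) allow us to move letters:
$$\Omega(A\xi,\eta)=-\Omega(\xi,\bar A\eta),\quad\Omega(\bar A\xi,\eta)=-\Omega(\xi,A\eta),\quad\Omega(C\xi,\eta)=\Omega(\xi,C\eta).\tag{3.4}$$
Finally, define
$$\mathcal R_m=\operatorname{span}\{W\iota:|W|\le m\},\qquad\mathcal N_m=\{v:(v,0)\in\mathcal R_m\},$$
$$\mathcal L_m=\operatorname{span}\{W(e,\delta):|W|\le m\},\qquad\mathcal M_m=\{v:(v,0)\in\mathcal L_m\}.$$
The second components of $\mathcal R_m$ and $\mathcal L_m$ form the spaces $\Pi_{m+1}$ and $\chi\Pi_m+\mathbb R\delta$. The *defect spaces* $\mathcal N_m$ and $\mathcal M_m$ lie in $R$, vanish for $m=0$, and increase with $m$. Each letter maps them into $\mathcal N_{m+1}$ and $\mathcal M_{m+1}$ respectively.

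**Lemma 3.6.** *If (3.1a) holds, then $\Omega(\mathcal R_l,\mathcal R_m)=0$ for $l+m\le n-1$, and $\mathcal N_m=0$ for $2m\le n-1$. If (3.1b) also holds, then $\Omega(\mathcal L_l,\mathcal R_m)=0$ for $l+m\le n-1$.*

*Proof.* For $l=0$ the two orthogonality statements are (3.1a) and (3.1b). They follow for larger $l$ by induction, using (3.4) to move one letter to the right. The hypothesis of (3.4) holds by the induction hypothesis and (3.1a). If $v\in\mathcal N_m$ and $2m\le n-1$, then $\langle v,v\rangle=\Omega((v,0),(v,0))=0$. ∎

**Lemma 3.7.** *Apply one step of the partitioned method to a smooth system $\dot z=F(z)$. Let $Z_i$ be the stages, $z_1$ the result, and $z(t)$ the exact solution with the same initial value. If (3.1a) holds, then $z_1=z(h)+O(h^{n+1})$. If (3.1b) also holds, then for every smooth $g$,*
$$\sum_i\omega_ig(Z_i)=g(z(\theta h))+O(h^n).$$
*The constants depend on $F$ and $g$ only through local bounds on finitely many derivatives.*

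*Proof.* Let $\mathcal S$ be the space of functions of $h$ of the form
$$\sum_{m=1}^{n-1}h^mv_m+O(h^n),\qquad v_m\in\mathcal N_m.$$
It is preserved by $hA$, $h\bar A$ and $hC$. By Taylor expansion it is also preserved by $\operatorname{diag}(\psi(c_ih))$ for smooth $\psi$. By Lemma 3.6 its elements are $O(h^{\lceil n/2\rceil})$.

Put $\Delta_i=Z_i-z(c_ih)$. Let $A_\nu\in\{A,\bar A\}$ be the matrix used for the component $z^\nu$. Then
$$\Delta^\nu=\rho^\nu+hA_\nu\big(F^\nu(Z_i)-F^\nu(z(c_ih))\big)_{i=1}^s,\tag{3.5}$$
where
$$\rho^\nu=\sum_{m=1}^{n-1}\frac{h^m(z^\nu)^{(m)}(0)}{(m-1)!}\Big(A_\nu c^{m-1}-\frac{c^m}m\Big)+O(h^n)\in\mathcal S.$$
Hence $\Delta=O(h^{\lceil n/2\rceil})$, and terms quadratic in $\Delta$ are $O(h^n)$. We may therefore linearize (3.5) about the points $z(c_ih)$. Solving the linearized system by its Neumann series shows that every $\Delta^\nu$ lies in $\mathcal S$. Linearizing $g$ in the same way gives
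$$\big(g(Z_i)-g(z(c_ih))\big)_{i=1}^s\in\mathcal S.$$

By (3.1b), $\omega^T$ annihilates $\mathcal N_{n-1}$, and $\omega^T\varphi(c)=\varphi(\theta)$ for $\varphi\in\Pi_n$. This proves the second claim. Likewise (3.1a) gives $\sum_ib_iF(Z_i)=\int_0^1F(z(th))\,dt+O(h^n)$, which is the first claim. ∎

*Proof of Theorem 3.3.* By Lemma 3.7, (3.1a) implies order $n$ in OCP. For the converse, write a word as
$$W=C^{\kappa_J}A_JC^{\kappa_{J-1}}\cdots A_1C^{\kappa_0},\qquad A_j\in\{A,\bar A\}.\tag{3.6}$$
Consider $\dot\tau=1$ and $\dot y_{j+1}=\tau^{\kappa_j}y_j$ for $0\le j\le J$, where $y_0\equiv1$ and all other initial values are zero. Use $A$ for $\tau$ and $y_{J+1}$, and $A_j$ for $y_j$. After one step, the error in $y_{J+1}$ is $h^{|W|+1}(b^TW\mathbf 1-\int_0^1\phi_W)$. Thus order $n$ in OCP implies (3.1a).

Now suppose (3.1a) and (3.1b) hold. By Theorem 3.1, the exact trajectory through $z_k$ stays within $O(h^n)$ of $z^*$ for times $t_k+O(h)$. Lemma 3.7 with $g=\hat u$ shows that $u_k^\omega$ has order $n$ at $\theta$.

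For necessity we need test systems that come from regular control problems. They are constructed in Appendix A. ∎

## 4. Order barrier for internal-stage controls

**Theorem 4.1** (Order barrier). *Suppose a combined control of an $s$-stage RK method with positive weights has order $n$ at $\theta$. Then*
$$n\le s+2.$$
*If $\theta\in\{0,1\}$, then $n\le s$.*

**Remark 4.2.** The Gauss method has $\bar A=A$, order $2s$, and $W\mathbf 1=\phi_W(c)$ for $|W|\le s$ [9]. By Theorem 3.3 each $u_{ki}$ has order $s+1$, and Lagrange interpolation has order $s$ at every $\theta$. So the bound at mesh points is sharp for every $s$.

No combined control of the Gauss method has order $s+2$. Indeed, let $\pi$ be the shifted Legendre polynomial of degree $s$. Since $\pi(c)=0$, (3.1b) would give $\pi(\theta)=(\mathcal I\pi)(\theta)=0$. This is impossible because $\mathcal I\pi$ is a nonzero multiple of $t(1-t)\pi'$.

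The proof of Theorem 4.1 rests on three lemmas. The first shows that a nonzero defect space gains a dimension with every letter. The second shows that vanishing defects force the discrete inner product to agree with the continuous one. Both assume (3.1a) and (3.1b). By Lemma 3.6, (3.4) then applies throughout $\mathcal R_{n-1}+\mathcal L_{n-1}$.

**Lemma 4.3.** *If $m\le n-1$ and $\mathcal N_m\ne0$, then $\dim\mathcal N_{m+1}>\dim\mathcal N_m$. The same holds for $\mathcal M_m$.*

*Proof.* Let $V$ be $\mathcal N_m$ or $\mathcal M_m$, and suppose it equals the next space. Then $V$ is invariant under all letters. It is orthogonal to $\mathbf 1$ by Lemma 3.6. By (2.2) and the self-adjointness of $C$, the complement $V^\perp$ is also invariant. Since $\mathbf 1\in V^\perp$, we get $V\subset R\subset V^\perp$, so $V=0$. ∎

**Lemma 4.4.** *Let $0\le j<d$ and $d+j\le n-1$. If $\mathcal M_d=0$, then $\Omega(\mathcal L_{d+j},\mathcal L_{d-1-j})=0$. If $\mathcal N_d=0$, then $\Omega(\mathcal R_{d+j},\mathcal R_{d-1-j})=0$.*

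*Proof.* By (3.4) it suffices to treat $j=0$. If $\mathcal M_d=0$, an element of $\mathcal L_d$ is determined by its second component. Put $\xi_l=A^l(e,\delta)$. Then $\xi_0,\dots,\xi_l$ span $\mathcal L_l$ for $l\le d$, and
$$A\xi_l=\bar A\xi_l=\xi_{l+1},\qquad(C-\theta)\xi_l=l\,\xi_{l+1}\qquad(l<d).$$
For $l,m<d$, (3.4) gives
$$\Omega(\xi_{l+1},\xi_m)=-\Omega(\xi_l,\xi_{m+1}),\qquad l\,\Omega(\xi_{l+1},\xi_m)=m\,\Omega(\xi_l,\xi_{m+1}).$$
Hence $\Omega(\xi_{l+1},\xi_m)=0$ when $l+m>0$. For $l=m=0$ the same follows from the first identity and symmetry. Also $\Omega(\xi_0,\xi_0)=0$ by the definition of $[\delta,\delta]$. This proves the first assertion.

For the second, take $\xi_l=A^l\iota$ and use $C\xi_l=(l+1)\xi_{l+1}$ in the same way. ∎

For $0<\theta<1$, let $U(\alpha,\beta)=\Pi_\alpha+\chi\Pi_\beta\subset L^2(0,1)$. This space has dimension $\alpha+\beta$, and $[\cdot,\cdot]$ is the $L^2$ inner product on such functions. The third lemma is proved in Appendix B.

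**Lemma 4.5.** *Let $0<\theta<1$, $\alpha\ge\beta\ge0$ and $\gamma\ge\sigma\ge0$. Suppose $g\in U(\gamma,\sigma)$ is orthogonal to $U(\alpha,\beta)$. Then $g=0$ in each of the following cases:*

*(i) $\alpha+\beta>\gamma+\sigma$;*

*(ii) $\alpha+\beta=\gamma+\sigma$, $\beta$ is odd, $\sigma$ is even, and $[g,\delta]=0$.*

*Proof of Theorem 4.1.* By Theorem 3.3, (3.1a) and (3.1b) hold. Suppose that $n\ge s+3$.

**(1) The first defects.** Let $q$ be the largest integer $\le n-1$ with $\mathcal N_q=0$. Lemma 3.6 gives
$$2q\ge n-2.\tag{4.1}$$
By Lemma 4.4, the vectors $\mathbf 1,c,\dots,c^{q-1}$ have the same Gram matrix as $1,t,\dots,t^{q-1}$. They are therefore independent.

Let $d$ be the largest integer $\le n-1-q$ with $\mathcal M_d=0$. Lemma 4.3 gives
$$\dim\mathcal N_{q+l}\ge l,\qquad\dim\mathcal M_{d+l}\ge l\qquad(0\le l\le n-1-q-d).\tag{4.2}$$
By Lemma 3.6, $\mathcal M_{n-1-q}$ is orthogonal to $\mathbf 1,\dots,c^{q-1}$. Hence $s\ge q+(n-1-q-d)$, which forces $d\ge2$.

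Lemmas 3.6 and 4.4 now show that $\Omega$ vanishes on $\mathcal L_1+\mathcal R_0$. In particular,
$$\langle Ae,Ae\rangle=1-\theta,\qquad\langle\mathbf 1-Ae,\mathbf 1-Ae\rangle=\theta,\qquad\langle e,Ae\rangle=\langle e,\mathbf 1-Ae\rangle=\tfrac12.$$
Both $Ae$ and $\mathbf 1-Ae$ are nonzero, so $0<\theta<1$.

**(2) Two spaces paired exactly.** Put
$$j=\min\Big\{d-1,\Big\lfloor\frac{n-1-q-d}2\Big\rfloor\Big\},\qquad\alpha=\max\{q-j,\;d+j\},$$
$$\mathcal X=\mathcal R_{q+j}+\mathcal L_{d-1-j},\qquad\mathcal Y=\mathcal R_{\alpha-1}+\mathcal L_{d+j}.$$
If $j=d-1$, omit the summand $\mathcal L_0$ from $\mathcal X$. We claim that
$$\Omega(\mathcal X,\mathcal Y)=0.\tag{4.3}$$

From $q+d+2j\le n-1$ and (4.1) we get $q-j\ge d+j-1$. There are two possibilities.

- If $\alpha=q-j$, then $\Omega(\mathcal R_{q+j},\mathcal R_{\alpha-1})=0$ by Lemma 4.4.
- If $\alpha=q-j+1=d+j$, then $(q+j)+(\alpha-1)=q+d+2j-1<n-1$. The same equality then follows from Lemma 3.6.

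The two $\mathcal L$-spaces are $\Omega$-orthogonal by Lemma 4.4. The two mixed pairs are $\Omega$-orthogonal by Lemma 3.6, since their indices add up to at most $q+d+2j$. This proves (4.3).

**(3) The rank of the pairing.** The second components of $\mathcal X$ contain $U_1=U(q+j+1,d-1-j)$, which has dimension $q+d$. Those of $\mathcal Y$ contain $U_2=U(\alpha,d+j)$ and $\delta$. The numbers $d+j$ and $d-1-j$ have opposite parity.

If $\alpha=q-j+1$, or if $d+j$ is odd, Lemma 4.5 shows that no nonzero element of $U_1$ is orthogonal to $U_2+\mathbb R\delta$.

Otherwise $\dim U_2=q+d$ and $d-1-j$ is odd. Then $j<d-1$, so $\delta$ is also a second component of $\mathcal X$. Lemma 4.5(ii) shows that no nonzero element of $U_2$ is orthogonal to $U_1+\mathbb R\delta$.

In both cases, $[\cdot,\cdot]$ has rank at least $q+d$ between the second components. Let $X,Y\subset\mathbb R^s$ be the spaces of first components of $\mathcal X,\mathcal Y$. By (4.3), $\langle\cdot,\cdot\rangle$ has the same rank on $X\times Y$.

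**(4) Counting dimensions.** The space $\mathcal N_{q+j}$ lies in $X$, and it is orthogonal to $Y$ by (4.3). Step (3) and (4.2) therefore give
$$\dim X\ge q+d+j.$$
If $j<d-1$, then $q+d+2j\ge n-2$. By (4.3), $\mathcal M_{d+j}$ is orthogonal to $X$. Hence
$$s\ge(q+d+j)+j\ge n-2.$$
If $j=d-1$, then $\mathcal X=\mathcal R_{q+j}$. By Lemma 3.6, $\mathcal M_{n-1-q-j}$ is orthogonal to $X$. Hence
$$s\ge(q+d+j)+(n-1-q-j-d)=n-1.$$
Both conclusions contradict $n\ge s+3$.

**(5) Mesh points.** Now let $\theta\in\{0,1\}$, and suppose only that $n\ge s+1$. The spaces $\operatorname{span}\{W\mathbf 1:|W|\le m\}$ grow strictly until they equal $R$. So words of length at most $s-1$ already span $R$. For these words, Lemma 3.6 and (3.1a) give
$$\langle Ae,W\mathbf 1\rangle=\langle\bar Ae,W\mathbf 1\rangle=\int_\theta^1\phi_W=(1-\theta)\langle\mathbf 1,W\mathbf 1\rangle.$$
As $Ae$ and $\bar Ae$ lie in $R$, both equal $(1-\theta)\mathbf 1$. Taking $v=w=e$ in (2.2) gives $2(1-\theta)=1$, a contradiction. ∎

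## 5. RK methods attaining the barrier

Two stages with the same abscissa give two controls for the same time, a difficulty discussed in [12, Section 2]. Their mean can be much more accurate than interpolation would suggest.

**Theorem 5.1.** *For every even $s\ge6$ there is an $s$-stage RK method with positive weights, $\bar A=A$ and order $2s-4$ in OCP, such that $c_{s/2}=c_{s/2+1}=\frac12$ and*
$$\tfrac12\big(u_{k,s/2}+u_{k,s/2+1}\big)$$
*has order $s+2$ at $\theta=\frac12$.*

Together with Theorem 4.1, this shows that for even $n\ge8$ the least number of stages giving a combined control of order $n$ is exactly $n-2$.

### 5.1. Construction

Put $m=s-2$. Let $P_j$ be the Legendre polynomials on $[-1,1]$, with $P_j(1)=1$. The construction has three steps.

**(1) Abscissae and weights.** Let
$$\psi(x)=s\,xP_m(x)-P_{m-1}(x).$$
This polynomial continues the three-term recurrence of $P_0,\dots,P_m$ with a positive recurrence coefficient. By Favard's theorem [4], $P_0,\dots,P_m,\psi$ are orthogonal polynomials for a probability measure. Its moments up to degree $2m-1$ are determined by $P_0,\dots,P_m$, so they are those of $dx/2$ on $[-1,1]$.

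The Gauss rule of this measure at the $m+1$ zeros of $\psi$ therefore has positive weights and is exact for $\frac12\int_{-1}^1$ up to degree $2m-1$. It is interpolatory and $\psi$ is odd, so it is symmetric and has the node $0$. Split this node into two copies, each with half its weight. We obtain nodes $\zeta_1\le\dots\le\zeta_s$ and weights $b_i>0$. Put $X=\operatorname{diag}(\zeta)$.

**(2) An orthogonal basis.** Let $v_j=P_j(\zeta)$ for $0\le j\le m$. Let $v_{m+1}$ be a unit vector supported on the two central stages, with opposite values there. These $s$ vectors are orthogonal. Their squared norms are
$$\nu_j=\frac1{2j+1}\quad(j<m),\qquad\nu_m=\frac1{ms},\qquad\nu_{m+1}=1.$$
The value of $\nu_m$ follows from $\langle Xv_m,v_{m-1}\rangle=\langle v_m,Xv_{m-1}\rangle$ and
$$Xv_m=v_{m-1}/s,\qquad(2m-1)Xv_{m-1}=mv_m+(m-1)v_{m-2}.$$

**(3) The matrix.** With $v_{-1}=v_{m+2}=0$, define
$$Kv_j=\nu_j(v_{j+1}-v_{j-1})\quad(0\le j\le m+1),\qquad A=\tfrac12(K+\mathbf 1b^T).$$
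In components,
$$a_{il}=\frac{b_l}2\Big(1+\sum_{j=0}^m\big(v_{j+1,i}\,v_{j,l}-v_{j,i}\,v_{j+1,l}\big)\Big).\tag{5.1}$$
The operator $K$ is skew-adjoint, so $\bar A=A$ by (2.2). Since $K\mathbf 1=\zeta$, we have $C=\frac12(I+X)$.

### 5.2. Order analysis

*Proof of Theorem 5.1.* Let $\omega$ have the entry $\frac12$ at each central stage and zeros elsewhere. Define
$$(\mathcal K\varphi)(x)=\int_{-1}^x\varphi-\frac12\int_{-1}^1\varphi.$$
This operator is skew-adjoint in $L^2(-1,1)$. With $P_{-1}=0$ it satisfies $\mathcal KP_j=(P_{j+1}-P_{j-1})/(2j+1)$.

For a word $V$ in $K,X$, let $\varphi_V$ be the polynomial obtained by applying the same word in $\mathcal K,x$ to $1$. By construction, $V\mathbf 1=\varphi_V(\zeta)$ for $|V|\le m$. A word of length at most $2m-1$ splits into two words of length at most $m$. Taking the adjoint of the first and using the exactness of the quadrature, we get
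$$b^TV\mathbf 1=\frac12\int_{-1}^1\varphi_V\qquad(|V|\le2m-1).\tag{5.2}$$
We next show that
$$\omega^TV\mathbf 1=\varphi_V(0)\qquad(|V|\le m+3).\tag{5.3}$$

This is clear for $|V|\le m$. Both $K$ and $X$ change parity under reversal of the stages, and both $\mathcal K$ and $x$ change the parity of polynomials. So both sides vanish when $|V|$ is odd. Only $|V|=m+2$ remains.

In that case, the last $m$ letters produce a combination of $P_0,P_2,\dots,P_m$. The first two letters act exactly on $P_0,\dots,P_{m-2}$, so we need only consider their action on $P_m$. If the leftmost letter is $X$, both sides vanish. This leaves $KX$ and $K^2$.

From $P_{j+2}(0)=-\frac{j+1}{j+2}P_j(0)$ we obtain
$$(\mathcal KP_{m-1})(0)=\frac{P_m(0)}{m-1},\qquad(\mathcal KP_{m+1})(0)=-\frac{P_m(0)}s.$$
Put $\lambda=P_m(0)/((m-1)s)$. The Legendre recurrence and the formula for $\mathcal KP_m$ give
$$\mathcal K(xP_m)(0)=\frac{P_m(0)}{2m+1}\Big(\frac m{m-1}-\frac{m+1}s\Big)=\lambda,\qquad(\mathcal K^2P_m)(0)=-\frac{P_m(0)}{2m+1}\Big(\frac1s+\frac1{m-1}\Big)=-\lambda.$$
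The discrete values are
$$\omega^TKXv_m=\frac{\omega^TKv_{m-1}}s=\lambda,\qquad\omega^TK^2v_m=-\frac{\omega^T(v_m+Kv_{m-1})}{ms}=-\lambda.$$
This proves (5.3).

Under $t=(1+x)/2$, the operator $\mathcal I$ becomes $\varphi\mapsto\frac12(\mathcal K\varphi+\frac12\int_{-1}^1\varphi)$, which matches the formula for $A$. Substitute the formulas for $A=\bar A$ and $C$ into a word $W$ and expand. The left sides of (3.1a) and (3.1b) become sums of products of left sides of (5.2) and (5.3), with $|V|\le|W|$. The right sides have the corresponding expansions.

Hence (3.1a) holds for $|W|\le2s-5$, and (3.1b) holds with $\theta=\frac12$ for $|W|\le s+1$. Since $s+1\le2s-5$ for $s\ge6$, Theorem 3.3 completes the proof. ∎

### 5.3. Example: an eighth-order control from six stages

For $s=6$, the polynomial $\psi$ is a multiple of $x(21x^4-20x^2+3)$. The nodes and weights are:

| Stages | $\zeta_i=2c_i-1$ | $b_i$ |
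|---|---|---|
| $1,6$ | $\mp\sqrt{(10+\sqrt{37})/21}$ | $\frac{37}{180}-\frac{11}{36\sqrt{37}}$ |
| $2,5$ | $\mp\sqrt{(10-\sqrt{37})/21}$ | $\frac{37}{180}+\frac{11}{36\sqrt{37}}$ |
| $3,4$ | $0$ | $\frac4{45}$ |

The matrix is given by (5.1) with $v_5=\sqrt{45/8}\,(0,0,-1,1,0,0)^T$. The control $(u_{k3}+u_{k4})/2$ has order $8$. By Remark 4.2, the best combined control of the six-stage Gauss method has order $7$.

## 6. Conclusion

For regular problems, uniform meshes and positive weights, Theorem 3.3 determines the order of every combined control from the tableau. This order is at most $s+2$, and the bound is attained for all even $s\ge6$. At mesh points the best order is exactly $s$.

For a single internal-stage control, and for combinations with the remaining values of $s$, the best order is either $s+1$ or $s+2$. We have not decided which. The barrier concerns linear combinations within one step. It does not restrict the node control $\hat u(x_k,p_k)$ recommended in [6, 12].

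## Appendix A. Proof of necessity in Theorem 3.3

Let $u_k^\omega$ have order $n$ at $\theta$. Both conditions (3.1) hold for the empty word. Suppose they hold for all lengths less than $\mu$, where $1\le\mu\le n-1$. We prove them for length $\mu$.

**Test problems.** Let $V$ be a word of any length, written in the form (3.6). Take $t_f=1$, scalar controls $u^0,\dots,u^J$, and states with zero initial values satisfying
$$\dot\tau=1,\qquad\dot x^j=u^{j-1},\qquad\dot y^j=\tau^{\kappa_j}u^j\qquad(1\le j\le J).$$
The cost is
$$\int_0^1\big(\tfrac12|u|^2-\tau^{\kappa_0}u^0\big)dt-\varepsilon\sum_{j=1}^JE_j,\qquad E_j=\begin{cases}\int_0^1\tau^{\kappa_j}u^jx^j\,dt,&A_j=A,\\[2pt] x^j(1)y^j(1)-\int_0^1u^{j-1}y^j\,dt,&A_j=\bar A.\end{cases}$$
In both cases $E_j=\int_0^1u^j\,t^{\kappa_j}\,\mathcal Iu^{j-1}\,dt$.

Give arrays $v=(v_{ki})$ the inner product $\langle v,w\rangle_h=h\sum_k\langle v_k,w_k\rangle$. Let $t$ act on arrays as multiplication by $t_k+c_ih$. For $B\in\{A,\bar A\}$ put
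$$(\mathcal I_h^Bv)_k=\Big(h\sum_{l<k}b^Tv_l\Big)\mathbf 1+hBv_k.$$
By (2.2),
$$\langle\mathcal I_h^Av,w\rangle_h+\langle v,\mathcal I_h^{\bar A}w\rangle_h=\langle1,v\rangle_h\langle1,w\rangle_h.$$
Hence in both cases the discretization of $E_j$ is $\langle u^j,t^{\kappa_j}\mathcal I_h^{A_j}u^{j-1}\rangle_h$.

Both the continuous and the discrete cost thus have the form
$$\tfrac12\langle u,(I-\varepsilon Q)u\rangle-\langle g,u\rangle,\qquad g=(t^{\kappa_0},0,\dots,0).$$
The operator $Q$ is self-adjoint, block tridiagonal and bounded uniformly in $h$. Its subdiagonal blocks are $t^{\kappa_j}\mathcal I$ in the continuous case and $t^{\kappa_j}\mathcal I_h^{A_j}$ in the discrete case.

For small real $\varepsilon$ the problem is regular, and the unique minimizer is $\sum_l\varepsilon^lQ^lg$. The coefficient of $\varepsilon^J$ in $u^J$ is $\phi_V$ for the continuous problem. For the discrete problem it is
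$$v^V=t^{\kappa_J}\mathcal I_h^{A_J}\cdots\mathcal I_h^{A_1}t^{\kappa_0}.$$

**Extracting this coefficient.** The canonical equations for $x^j,y^j$ and their costates are linear, with coefficients and forcing polynomial in $\tau$ and $\varepsilon$. The costate of $\tau$ enters neither these equations nor $\hat u$. We may therefore let $\varepsilon$ be complex.

Apply Lemma 3.7, with $\mu$ in place of $n$, to real and imaginary parts. The discrete and exact affine solution maps from $0$ to $t_k$ then differ by $O(h^\mu)$, uniformly for $|\varepsilon|\le1$. The linear system determining the initial costates from the terminal conditions has the identity matrix at $\varepsilon=0$. For small $h$ it is thus uniformly invertible on a fixed disc $|\varepsilon|\le\varepsilon_0$.

On this disc the node errors are uniformly $O(h^\mu)$. By Lemma 3.7, so is the error of $u_k^\omega$. For $k=0$ or $k=N-1$, this error divided by $h^\mu$ is a bounded sequence of analytic functions of $\varepsilon$. It tends to zero for small real $\varepsilon$, because $n>\mu$. By Vitali's theorem every Taylor coefficient tends to zero. Therefore
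$$\omega^Tv_k^V-\phi_V(t_k+\theta h)=o(h^\mu)\qquad(k=0\text{ or }k=N-1).\tag{A.1}$$

**Condition (3.1b).** Let $|W|=\mu$. Take $V=W$ and $k=0$ in (A.1). Since $v_0^W=h^\mu W\mathbf 1$ and $\phi_W(\theta h)=h^\mu\phi_W(\theta)$, condition (3.1b) follows for all words of length $\mu$.

**Condition (3.1a).** We claim that for $|V|\le\mu$,
$$v_k^V=\sum_Up_U(t_k)h^{|U|}U\mathbf 1,\qquad\phi_V(t_k+\tau h)=\sum_Up_U(t_k)h^{|U|}\phi_U(\tau),\tag{A.2}$$
with the same polynomials $p_U$ in both sums. Here $U$ ranges over $V$ and shorter words, and $p_V=1$.

This follows by induction on the length. On step $k$, multiplication by $t$ acts as $t_k+hC$. An integration applies $hA$ or $h\bar A$ and adds the accumulated quadrature over earlier steps. That quadrature is exact when the integrand has length less than $\mu$, by (A.2) and the induction hypothesis (3.1a).

Now let $|W|=\mu$ and $E=b^TW\mathbf 1-\int_0^1\phi_W$. By (A.2), the quadrature of $v^W$ has error $h^{\mu+1}E$ in each step. Thus (A.2) holds for $V=AW$ with the extra term $t_kh^\mu E\,\mathbf 1$ in the first sum. Since (3.1b) holds up to length $\mu$,
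$$\omega^Tv_k^{AW}-\phi_{AW}(t_k+\theta h)=t_kh^\mu E+O(h^{\mu+1}).$$
Taking $k=N-1$ in (A.1) gives $E=0$. This completes the induction. ∎

## Appendix B. Proof of Lemma 4.5

Put $y=t-\theta$, $\ell_+=1-\theta$ and $\ell_-=-\theta$. Write $g^\pm(y)=\sum_{l<\gamma}g_l^\pm y^l$ for the pieces of $g$ on $\pm y>0$. Then $g_l^+=g_l^-$ for $l\ge\sigma$. Define
$$\hat g_\pm(z)=\sum_{l<\gamma}\frac{g_l^\pm\ell_\pm^l}{z+l}.$$
For positive integers $z$ we have $\int_0^{\ell_\pm}g^\pm(y)y^{z-1}dy=\ell_\pm^z\hat g_\pm(z)$. Orthogonality therefore gives
$$\ell_+^z\hat g_+(z)=\ell_-^z\hat g_-(z)\quad(1\le z\le\alpha),\qquad\hat g_\pm(z)=0\quad(1\le z\le\beta).$$
Hence
$$\hat g_\pm(z)=G_\pm(z)\,\frac{\prod_{l=1}^\beta(z-l)}{\prod_{l=0}^{\gamma-1}(z+l)},$$
where $G_\pm$ are real polynomials of degree at most $D=\gamma-1-\beta$. If $D<0$, then $g=0$. So assume $D\ge0$.

Taking residues at $z=-l$ shows that $g_l^\pm$ equals $\ell_\pm^{-l}G_\pm(-l)$ times a nonzero factor independent of the sign. Consequently,
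$$\ell_+^zG_+(z)=\ell_-^zG_-(z)\qquad\text{for }z\in Z=\{1-\gamma,\dots,-\sigma\}\cup\{\beta+1,\dots,\alpha\}.\tag{B.1}$$
Either run of integers may be empty, and
$$|Z|=2D+2+(\alpha+\beta-\gamma-\sigma).$$
Let $G=G_+G_-$. It has degree at most $2D$. Since $\ell_+\ell_-<0$, (B.1) gives $(-1)^zG(z)\ge0$ on $Z$.

We use the following fact. A polynomial of degree at most $p$ whose values alternate weakly in sign at $p+2$ increasing points is zero. Indeed, its divided difference at those points vanishes and is a sum of terms of one sign, so all the values vanish.

In case (i), $|Z|\ge2D+3$. After deleting at most one point at the junction of the two runs, we have at least $2D+2$ points of alternating parity. Thus $G=0$.

In case (ii), the condition $[g,\delta]=0$ means $g_0^++g_0^-=0$. Hence $G_+(0)=-G_-(0)$ and $G(0)\le0$.

- If $\sigma>0$, the point $0$ lies between the even integers $-\sigma$ and $\beta+1$. So $G$ alternates weakly on $Z\cup\{0\}$, and $G=0$.
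- If $\sigma=0$, then (B.1) at $z=0$ gives $G_+(0)=G_-(0)=0$. This settles $D=0$. For $D\ge1$, the polynomial $G/z^2$ has degree at most $2D-2$ and alternates weakly on the $2D+1$ points of $Z\setminus\{0\}$. Again $G=0$.

So one of $G_\pm$ is zero. By (B.1) the other vanishes at more than $D$ points, and it is zero too. Hence $g=0$. ∎
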